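# Multi-Terminal Remote Generation With Correlated Priors: A Sharper Bias Bound and the Optimal Worst-Case Rate on Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder wants $N$ decoders to sample from a distribution that only it knows, so that each of them can estimate an expectation. The decoders observe correlated samples from a joint prior. Egger et al. proposed hierarchical sampling for this task and bounded its bias. We first sharpen their bound. For bounded likelihood ratios, the number of candidates per block drops from polynomial to logarithmic in the number of blocks, and the logarithm cannot be removed. We then determine the least communication rate at which any fixed-length scheme gives a bias guarantee of this form, at any fixed accuracy level up to $1/(3N)$. The result holds for finite-alphabet product priors with non-constant marginals, in the worst case over targets obeying given likelihood-ratio bounds. The rate is an optimum over groupings of the decoders, and it depends on the divergence needed to create Gács–Körner common information within the groups. The formula is single-letter for up to three decoders and regularized in general. It shows that broadcasting can help even when the priors have no common information.

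## I. Introduction

In remote generation, an encoder holds a target distribution and wants a decoder to obtain a sample from it. Minimal random coding (MRC) [2] does so by pointing to one of many prior samples that both parties can see. By the analysis of importance sampling in [3], the index takes roughly as many nats as the divergence of the target from the prior, provided that the log-likelihood ratio concentrates. The task is a form of channel simulation [4], [5]. Recent error bounds for self-normalized and nested importance sampling appear in [6], [7].

Egger, Bitar, Wachter-Zeh, Weinberger and Gündüz [1] asked how much a broadcast link saves when several decoders observe correlated prior samples. Their hierarchical scheme broadcasts a sample of the Gács–Körner common variable [8] and refines it separately for each decoder. Their main theorem bounds the resulting bias, with a failure probability that grows linearly in the number of blocks. The scheme saves nothing when the common information vanishes, and no converse is given. Alternatives to the Gács–Körner common information are left there as an open problem.

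The closest other results concern agreement and coordination. Common randomness generation was studied in [9], and its cost with an omniscient helper was tied to hypercontractivity in [10]. See also [11] for agreement without communication and [12] for assisted common information. Kurri, Prabhakaran and Sarwate [13] found the broadcast rate needed for terminals with correlated sources to output the same sequence from a known distribution. Managoli and Prabhakaran [14] studied the synthesis of a known two-user broadcast channel from independent shared randomness, and solved the case of identical outputs. In these coordination problems the joint law of the outputs is prescribed. In remote generation only the marginals are, so a scheme may choose which decoders agree. Moreover, one set of decoders must serve a whole class of targets.

This paper makes two contributions. In Section III we strengthen [1, Theorem 1] for the same scheme, on general alphabets, and show that the new dependence on the number of blocks has the right order. In Section IV we keep the form of the guarantee and optimize over all fixed-length schemes. For finite-alphabet priors with non-constant marginals and targets with bounded likelihood ratios, we give a scheme and a converse whose worst-case costs agree to first order.

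As an example, let two decoders see uniform bit strings that differ in each position independently with probability $\alpha\in(0,1/2]$. Let the target have log-likelihood ratio at most $r\le1$ bits per dimension. The scheme of [1] needs $2r$ bits per dimension in the worst case, whereas the optimum is $\min\{2r,\ r+\alpha(1-r)\}$. The proofs are collected in the appendices.

## II. Preliminaries and System Model

**Notation.** Logarithms are natural unless bits are mentioned. We write $D$, $H$ and $I$ for divergence, entropy and mutual information, $[N]=\{1,\dots,N\}$, $q(f)=\int f\,dq$, and $\|f\|_q$ for the $L^2(q)$ norm. For finite-valued variables $(Z_i)_{i\in S}$, join two points of the joint support if they share a coordinate. The connected component $W$ is the finest variable that is a function of each $Z_i$. We call it the *common variable*, and $H(W)$ is the Gács–Körner common information. If $S=\{i\}$, then $W=Z_i$.

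We use the model of [1]. The encoder knows a target $q$ on $\mathcal X$ and observes $n$ independent samples from a joint prior $p$ with marginals $p_1,\dots,p_N$. We write the observations as $Y=(Y_1,\dots,Y_N)\sim p^n$, where decoder $i$ sees only $Y_i$. The encoder, which may randomize, sends a broadcast message and unicast messages from fixed finite sets. The *cost* is the sum of the logarithms of the sizes of these sets.

A unicast message can be broadcast at the same cost, so we may assume a single message $M\in\mathcal M$. Decoder $i$ outputs $X_i=\phi_i(M,Y_i)$, where the function $\phi_i$ does not depend on $q$. The number $n$ is finite but unrestricted. The following definition states the type of guarantee given by [1, Theorem 1].

**Definition 1.** A scheme is *$\eta$-accurate* for a class $\mathcal Q$ if, for all $q\in\mathcal Q$, $i\in[N]$ and $f\in L^2(q)$,
$$\Pr\Big(\big|\mathbb E[f(X_i)\mid Y]-q(f)\big|>\eta\|f\|_q\Big)\le\eta .$$
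The least cost of such a scheme is $R^\star_\eta(\mathcal Q)$.

We need one fact about single-stage importance sampling. For $q'\ll p'$ and $\rho=dq'/dp'$, put
$$\theta(q',p',n)=\inf_{z>0}\Big\{\sqrt{z/n}+2\sqrt{q'(\rho>z)}\Big\}.$$
Let $\beta(\theta)=\exp(-1/(18\theta^2))$ for $\theta<1$, and $\beta(\theta)=1$ otherwise.

**Lemma 1.** *Let $Z_1,\dots,Z_n\sim p'$ be independent, $\hat I(f)=\frac1n\sum_j\rho(Z_j)f(Z_j)$ and $\theta=\theta(q',p',n)$. Then*
$$\mathbb E|\hat I(f)-q'(f)|\le\theta\|f\|_{q'},\qquad \Pr\big(\hat I(1)<2/3\big)\le\beta(\theta).$$

The first inequality is the truncation bound of Chatterjee and Diaconis [3] with a free threshold. The second follows from a standard lower-tail estimate.

## III. Hierarchical Sampling

### A. The Two-Stage Procedure

We recall the procedure of [1] for one decoder $i$, with $q\ll p_i$. The alphabet is split into finitely many blocks $c\in\mathcal C$. Let $p_C,q_C$ be the laws of the block under the prior and the target, and let $p^c,q^c$ be the conditional laws within block $c$. Put $\rho_0=dq_C/dp_C$ and $\rho_c=dq^c/dp^c$. Sums and maxima over $c$ range over blocks with $q_C(c)>0$.

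The parties share a list of $n_0$ samples from $p_C$ and, for each $c$, a list of $n_c$ samples from $p^c$, all independent. The encoder picks an entry $c$ of the first list with probability proportional to $\rho_0$. It then picks an entry $X$ of the list of that block with probability proportional to $\rho_c$. If all weights vanish, the choice is arbitrary. The bias is
$$\mathsf b(f)=\mathbb E[f(X)\mid\text{lists}]-q(f).$$

### B. On the Bias

Let $D_0=D(q_C\|p_C)$ and $D_c=D(q^c\|p^c)$. For $t_0,t\ge0$, define
$$\epsilon^2=e^{-t_0/4}+2\sqrt{q_C(\log\rho_0>D_0+t_0/2)},$$
$$\hat\epsilon^2=\max_c\Big\{e^{-t/4}+2\sqrt{q^c(\log\rho_c>D_c+t/2)}\Big\}.$$
Theorem 1 of [1] assumes $n_0\ge e^{D_0+t_0}$ and $n_c\ge e^{D_c+t}$. It states that, with probability at least $1-2\epsilon-2|\mathcal C|\hat\epsilon$,
$$|\mathsf b(f)|\le\|f\|_q\Big[\frac{2\sqrt2\,\epsilon}{1-\epsilon}\Big(1+\frac{2\hat\epsilon}{1-\hat\epsilon}\Big)+\frac{2\hat\epsilon}{1-\hat\epsilon}\Big].\tag{1}$$

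Our bound uses $\theta_0=\theta(q_C,p_C,n_0)$, $\theta_c=\theta(q^c,p^c,n_c)$ and the average $\bar\theta^2=\sum_cq_C(c)\theta_c^2$. It also separates the variance of $f$ between and within blocks:
$$\sigma_0^2=\operatorname{Var}_{c\sim q_C}\big(q^c(f)\big),\qquad \sigma_1^2=\sum_cq_C(c)\operatorname{Var}_{q^c}(f).$$

**Theorem 1.** *For all list sizes, all $f\in L^2(q)$ and all $\delta>0$, with probability at least $1-\delta-\beta(\theta_0)-\sum_c\beta(\theta_c)$,*
$$|\mathsf b(f)|\le\frac1\delta\Big(\frac32\sigma_0\theta_0+\frac94\sigma_1\bar\theta\Big).$$

**Corollary 1.** *Under the assumptions of (1), let $\epsilon,\hat\epsilon\le1/2$. With probability at least $1-2\epsilon-\frac98\hat\epsilon-|\mathcal C|e^{-1/(18\hat\epsilon^4)}$,*
$$|\mathsf b(f)|\le\tfrac43\sigma_0\epsilon+2\sigma_1\hat\epsilon .$$

If $\epsilon$ or $\hat\epsilon$ exceeds $1/2$, the guarantee (1) is void. Otherwise, Corollary 1 improves both its error and its probability, because $\sigma_0,\sigma_1\le\|f\|_q$ and
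$$e^{-1/(18x^4)}\le 7x/8\qquad(0<x\le1/2).\tag{2}$$

### C. Sample Complexity

Since $\hat\epsilon\ge e^{-t/8}$, the guarantee (1) is void unless $n_c>(2|\mathcal C|)^8e^{D_c}$. In contrast, if $\rho_c\le e^d$ for all $c$ and $\delta\le1/2$, then $n_c\ge18e^d\log(|\mathcal C|/\delta)$ already gives $\sum_c\beta(\theta_c)\le\delta$. The remaining logarithm is a property of the procedure.

**Proposition 1.** *Take $B$ blocks of two points each, with $p_C=q_C$ uniform, $p^c=(\frac12,\frac12)$ and $q^c=(1-B^{-4},B^{-4})$. Let $n_0=B$ and $n_c=n$, and let $B\to\infty$.*

1. *If $n\ge37\log B$, then $\mathsf b(f)\to0$ in probability for every sequence of functions with $\|f\|_q\le1$.*
2. *If $n\le\frac12\log_2B$, then $\mathsf b(f)\to\infty$ in probability for some sequence with $\|f\|_q=1$.*

## IV. Multi-Terminal Setting

From now on, $p$ is a distribution on $\mathcal A^N$, where $\mathcal A$ is finite and no marginal $p_i$ is a point mass.

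### A. Common Information Under a Change of Measure

A group of decoders may have no common information under $p$. The encoder can nevertheless point to an atypical batch of samples within which the group does have some. The cost of pointing to such a batch is a divergence, and we measure the best exchange rate between the two quantities.

For $\nu\ll p^n$ and $S\subseteq[N]$, let $G_S(\nu)$ be the common information of $(Y_i)_{i\in S}$ when $Y\sim\nu$. For a partition $\pi$ of $[N]$ into $|\pi|$ groups, let $G_\pi(\nu)=\min_{S\in\pi}G_S(\nu)$. Define
$$s_\pi=\sup_{n,\ \nu:\ G_\pi(\nu)>0}\ \frac{G_\pi(\nu)}{G_\pi(\nu)+D(\nu\|p^n)},\tag{3}$$
$$\Phi(d,\ell)=\ell-\max_\pi\ s_\pi\,(\ell-|\pi|d)^+ .\tag{4}$$

To evaluate (3), let $p_S$ be the marginal of $p$ on $S$. Let $\Lambda_S$ be the largest value of $\sum_{i\in S}\lambda_i$ over $\lambda_i\ge0$ such that
$$\sum_{i\in S}\lambda_iD(\nu_i\|p_i)\le D(\nu\|p_S)\quad\text{for all }\nu\ll p_S,\tag{5}$$
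where $\nu_i$ is the $i$th marginal. This is the entropic form of hypercontractivity [15]. By data processing, $\Lambda_S\ge1$. Taking $\nu=p_S(\cdot\mid Y_i=y)$ shows that $\lambda_i\le1$, so $\Lambda_S\le|S|$.

**Proposition 2.** *For every partition $\pi$,*
$$\max_{S\in\pi}(\Lambda_S-1)\le\frac1{s_\pi}-1\le\sum_{S\in\pi}(\Lambda_S-1).$$
*Moreover, $\Lambda_S=1$ if and only if $G_S(p)>0$. Hence $s_\pi=1/\max_{S\in\pi}\Lambda_S$ whenever at most one group has zero common information. This covers every partition when $N\le3$.*

For a single group, this is essentially the known link between agreement and hypercontractivity [10], [11]. The next two theorems show that the constants (3) determine the cost of remote generation.

### B. The Optimal Communication Cost

We start with a non-asymptotic result. For a finite set $\mathcal X$, not necessarily related to $\mathcal A$, and $d\ge0$, let
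$$\mathcal F(\mathcal X,d)=\{q:\ q(x)\le e^d/|\mathcal X|\text{ for all }x\in\mathcal X\}.$$

**Theorem 2.** *Let $p$ be a finite-alphabet prior with non-constant marginals, and let $\gamma>0$. There is a constant $K=K(p,\gamma)$ such that, for every finite $\mathcal X$ with $\ell=\log|\mathcal X|$, every $d\ge0$ and every $0<\eta\le1/(3N)$,*
$$-\log\big(2(2N)^N\big)\le R^\star_\eta(\mathcal F(\mathcal X,d))-\Phi(d,\ell)\le\gamma\ell+3(N+2)\log\frac1\eta+K .$$

The scheme fixes a partition that attains (4) and a law $\nu$ that nearly attains (3). It cuts the observations into batches, and the encoder broadcasts the index of a batch whose empirical distribution is $\nu$. Each group computes its common variable in that batch and looks up its output in a fixed table. The difficulty is that one index and one table must serve all groups and all targets, although the common variables of different groups may be dependent. We show that if they were too dependent, merging some groups would improve (4).

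Next, let the prior be $p^k$, so that each decoder samples from $\mathcal X=\mathcal A^k$. One sample from $p^k$ is $k$ samples from $p$, so Theorem 2 applies with the same $\Phi$. The marginals may be non-uniform and may differ. Given $r_1,\dots,r_N$, consider
$$\mathcal Q_k=\{q\text{ on }\mathcal A^k:\ q(x)\le e^{kr_i}p_i^k(x)\text{ for all }x\text{ and }i\}.$$
These targets need not be product distributions. For a distribution $\tau$ on $\mathcal A$, put
$$r(\tau)=\min_i\{r_i-D(\tau\|p_i)\}.$$

**Theorem 3.** *Let $p$ be a finite-alphabet prior with non-constant marginals, and suppose that $r(\tau)>0$ for some $\tau$. For every fixed $0<\eta\le1/(3N)$,*
$$\lim_{k\to\infty}\frac1kR^\star_\eta(\mathcal Q_k)=\max_{\tau:\ r(\tau)\ge0}\Phi\big(r(\tau),H(\tau)\big).$$

### C. Comparison With Hierarchical Sampling

**Corollary 2.** *For $p$ as above, the following hold.*

1. *If $N=2$, then $\Phi(d,\ell)=\min\{\ell,\ 2d,\ d+(1-1/\Lambda_{\{1,2\}})(\ell-d)\}$.*
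2. *If $G_{[N]}(p)>0$, then $\Phi(d,\ell)=\min\{d,\ell\}$. The rate in Theorem 3 is then at most $\min_ir_i$.*
3. *Let $\chi$ be the least size of a partition in which every group has positive common information. There is $c_p>0$ such that $\Phi(d,\ell)=\chi d$ whenever $d\le c_p\ell$.*

If we ignore its slack terms and its $\chi^2$ factor, the cost given in [1] for a prior with marginals $p_i$ is, by the chain rule,
$$\sum_iD(q\|p_i)-(N-1)D(q_C\|p_C).$$
This saves nothing over separate MRC when $q_C=p_C$. By part 2, any positive amount of common information reduces the worst-case rate to at most that of a single decoder. Part 3 shows that, for targets with small $d/\ell$, all that matters is which groups have positive common information.

For larger $d/\ell$, common information is not needed for a gain. Let $p$ be the law of two uniform bits that differ with probability $\alpha\in(0,1/2]$. By two-function hypercontractivity [16, Ch. 10] and [15], a pair in $(0,1]^2$ satisfies (5) exactly when $(1/\lambda_1-1)(1/\lambda_2-1)\ge(1-2\alpha)^2$. Symmetry and convexity give $\Lambda_{\{1,2\}}=1/(1-\alpha)$. For $r_1=r_2=r\le1$ bits, the class $\mathcal Q_k$ is of the form in Theorem 2, and the optimal rate in bits is
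$$\min\{2r,\ r+\alpha(1-r)\}.$$
It is below the rate $2r$ of [1] exactly when $r>\alpha/(1+\alpha)$. For $\alpha=0.1$ and $r=0.4$, it is $0.46$ instead of $0.8$. At $\alpha=1/2$, the second term is the worst-case counterpart of the rate for identical outputs in [14, Theorem 5].

**Remark 1.** The scheme also handles tail assumptions like those in (1). Suppose that $q$ violates the likelihood-ratio bounds on a set of mass $u<1$, and let $q'$ be $q$ conditioned on the complement. The encoder can use $q'$, which obeys the bounds up to the factor $1/(1-u)$. We have $\|f\|_{q'}\le\|f\|_q/\sqrt{1-u}$ and, by Cauchy–Schwarz, $|q'(f)-q(f)|\le\|f\|_q\sqrt{u/(1-u)}$.

## V. Conclusion

We sharpened the bias bound for hierarchical sampling and found the optimal worst-case rate for this type of guarantee under finite-alphabet product priors. The optimal scheme groups the decoders and creates common information by selecting atypical batches. It relies on exponentially large tables, and we make no claim of computational efficiency. For $N\ge4$, a partition may contain several groups without common information. For such partitions we have only the regularized expression (3) and the single-letter bounds of Proposition 2. Evaluating these constants and treating continuous priors remain open.

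## Appendix A: Proofs for Sections II and III

*Proof of Lemma 1.* Fix $z$, and put $u=q'(\rho>z)$ and $\theta_z=\sqrt{z/n}+2\sqrt u$. The unbiased estimate of $f1\{\rho\le z\}$ has variance at most $z\|f\|_{q'}^2/n$. The estimate of $f1\{\rho>z\}$ has mean absolute error at most $2q'(|f|1\{\rho>z\})\le2\sqrt u\|f\|_{q'}$. This gives the first claim.

For the second, assume $\theta_z<1$, so that $u<1/4$. The variables $\rho(Z_j)1\{\rho(Z_j)\le z\}$ are nonnegative, with mean $1-u$ and second moment at most $z$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\Pr(\hat I(1)<2/3)\le\exp\big(-n(1/3-u)^2/(2z)\big).$$
Since $3\theta_zu\le2\sqrt u$, we have $(1-3u)\theta_z\ge\sqrt{z/n}$. The bound is therefore at most $\beta(\theta_z)$. Now let $\theta_z\to\theta$. ∎

*Proof of Theorem 1.* Let $C_1,\dots,C_{n_0}$ be the first list, and let $\hat I_0$ and $\hat I_c$ be the estimators of Lemma 1 for the respective lists. Put $\bar f(c)=q^c(f)$. Except with probability $\beta(\theta_0)+\sum_c\beta(\theta_c)$, all normalizers $\hat I_0(1),\hat I_c(1)$ are at least $2/3$. In that case,
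$$\mathsf b(f)=\frac{\hat I_0(\bar f-q(f))}{\hat I_0(1)}+\frac1{n_0\hat I_0(1)}\sum_j\rho_0(C_j)\frac{\hat I_{C_j}(f-\bar f(C_j))}{\hat I_{C_j}(1)},$$
and therefore
$$|\mathsf b(f)|\le\frac32\big|\hat I_0(\bar f-q(f))\big|+\frac9{4n_0}\sum_j\rho_0(C_j)\big|\hat I_{C_j}(f-\bar f(C_j))\big|.$$
By Lemma 1 and independence of the lists, the unconditional expectation of the right side is at most
$$\frac32\sigma_0\theta_0+\frac94\sum_cq_C(c)\,\theta_c\sqrt{\operatorname{Var}_{q^c}(f)}\le\frac32\sigma_0\theta_0+\frac94\sigma_1\bar\theta .$$
Markov's inequality completes the proof. ∎

*Proof of Corollary 1.* The thresholds $z=e^{D_0+t_0/2}$ and $z=e^{D_c+t/2}$ give $\theta_0\le\epsilon^2$ and $\theta_c\le\hat\epsilon^2$. The function $e^{-1/(18x^4)}/x$ increases on $(0,1/2]$ and ends at $2e^{-8/9}<7/8$. This proves (2), and so $\beta(\theta_0)\le7\epsilon/8$. Apply Theorem 1 with $\delta=\frac98(\epsilon+\hat\epsilon)$. ∎

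*Proof of Proposition 1.* Here $\theta_0\le B^{-1/2}$ and $\theta_c\le\sqrt{2/n}$. In part 1, $\sum_c\beta(\theta_c)\le B^{-1/36}$, and Theorem 1 applies with any fixed $\delta$.

For part 2, let $f$ equal $0$ on the first point of each block and $B^2$ on the second. Then $\|f\|_q=1$ and $q(f)=B^{-2}$. The number of distinct blocks in the first list has mean at least $(1-1/e)B$. By bounded differences, it exceeds $B/2$ with probability tending to one. Independently, each block's list consists only of second points with probability $2^{-n}\ge B^{-1/2}$. So, with probability tending to one, some listed block has such a list. That block is selected with probability at least $1/B$, which gives $\mathsf b(f)\ge B-B^{-2}$. ∎

## Appendix B: Properties of $s_\pi$

We use the following type estimates [20]. If $\nu$ is a type of length $h$, its type class has between $(h+1)^{-|\operatorname{supp}\nu|}e^{hH(\nu)}$ and $e^{hH(\nu)}$ elements. Under $\mu^h$, each element has probability $e^{-h(H(\nu)+D(\nu\|\mu))}$.

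*Proof of Proposition 2.* By (3), $1/s_\pi-1$ is the infimum of $D(\nu\|p^n)/G_\pi(\nu)$.

*Lower bound.* Inequality (5) extends to $p_S^n$. Indeed, expand the right side by the chain rule and apply (5) to each sample given the past. By convexity, conditioning the $i$th term only on the past of decoder $i$ can only decrease it.

Let $W$ be the common variable of $S$ under $\nu$. Apply the extended inequality to the law of $(Y_i)_{i\in S}$ given $W$, and average over $W$. Each marginal divergence becomes $D(\nu_i\|p_i^n)+H(W)\ge H(W)$. The joint divergence is at most $D(\nu\|p^n)+H(W)$. Hence
$$(\Lambda_S-1)\,G_S(\nu)\le D(\nu\|p^n),\tag{6}$$
which gives the lower bound.

*Upper bound.* Fix $S$. Let $\mathcal R\subseteq[0,1]^S$ be the set of vectors $(D(\nu_i\|p_i)/D(\nu\|p_S))_{i\in S}$ for $\nu\ll p_S$, $\nu\ne p_S$. With $w$ ranging over probability vectors, the minimax theorem gives
$$\frac1{\Lambda_S}=\min_w\sup_{v\in\mathcal R}w\cdot v=\sup_{v\in\operatorname{conv}\mathcal R}\ \min_iv_i .$$
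The ratio vector of a product of laws is the average of their ratio vectors, weighted by divergence. Such averages are dense in $\operatorname{conv}\mathcal R$. So for $\gamma>0$ there are $n$ and a rational $\nu\ll p_S^n$ for which $a=D(\nu\|p_S^n)$ and $b=\min_iD(\nu_i\|p_i^n)>0$ satisfy $a/b\le\Lambda_S+\gamma$.

Let $h$ be a large multiple of the denominator of $\nu$. Take $J=\lfloor e^{hb}/(2N)\rfloor$ slots, each consisting of $h$ segments of $n$ samples. Let $E_j$ be the event that slot $j$ has type $\nu$ on $S$, and that no other slot has $i$th marginal type $\nu_i$ for any $i\in S$. These events are disjoint and equiprobable. A slot has marginal type $\nu_i$ with probability at most $e^{-hb}$, so $\Pr(E_j)\ge\frac12e^{-ha-o(h)}$.

Condition the prior on $\bigcup_jE_j$. Then $j$ is uniform and known to every decoder in $S$, so $G_S\ge\log J$. The divergence from the prior is at most $ha-\log J+o(h)$. The ratio $D/G_S$ is thus at most $\Lambda_S-1+\gamma+o(1)$.

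Choose one such law for each $S\in\pi$, and form the product of $\lceil t/G_S\rceil$ copies of each. Divergence is additive and common information is superadditive under products. Letting $t\to\infty$, then $h\to\infty$ and $\gamma\to0$, gives the upper bound.

*The case $\Lambda_S=1$.* If $G_S(p)>0$, then (6) with $\nu=p$ gives $\Lambda_S=1$. Suppose that $G_S(p)=0$. Consider the channel that maps $y\sim p_S$ to $(\iota,y_\iota)$, with $\iota$ uniform on $S$. Its input-output support graph is connected. Ahlswede and Gács [17] showed that, for such a finite pair, there is $\kappa<1$ such that the output divergence is at most $\kappa D(\nu\|p_S)$ for all $\nu\ll p_S$. Here the output divergence is $|S|^{-1}\sum_iD(\nu_i\|p_i)$, so $\Lambda_S\ge1/\kappa>1$.

Finally, singletons have positive common information, and for $N\le3$ at most one group is not a singleton. ∎

The next lemma extends (3) to allow side information shared by all decoders.

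**Lemma 2.** *Let $U$ be finite-valued and $Y\sim\nu\ll p^n$. For each $S\in\pi$, let $W_S$ be a function of $(U,Y_i)$ for every $i\in S$. If $H(W_S|U)\ge g$ for all $S$, and $D(\nu\|p^n)+I(U;Y)\le a$, then $g\le s_\pi(g+a)$.*

*Proof.* By (3), every law satisfies $(1-s_\pi)G_\pi\le s_\pi D$. Apply this to the product, over $u$, of $\lfloor h\Pr(U=u)\rfloor$ copies of the law of $Y$ given $U=u$. This product has $G_\pi\ge hg-O(1)$ and $D\le ha+O(1)$. Let $h\to\infty$. ∎

The following lemma controls the dependence between groups. Its proof uses a list with one planted entry, as in the analysis of the likelihood encoder [5].

**Lemma 3 (Merging).** *Let $\nu\ll p^n$, with $a=D(\nu\|p^n)$, $g=G_\pi(\nu)>0$ and common variables $W_S$, $S\in\pi$. For nonempty $T\subseteq\pi$, put $W_T=(W_S)_{S\in T}$, and let $\pi'$ arise from $\pi$ by merging the groups in $T$. Then*
$$g\le s_{\pi'}\big(a+H(W_T)\big).$$

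*Proof.* Let $Y\sim\nu^h$. Let $V_S$ and $V_T$ be the sequences of the $h$ values of $W_S$ and $W_T$, and let $\mu_S$ be the law of $V_S$. Fix $0<g'<g$ and put $J=\lceil e^{hg'}\rceil$. Form a list $\mathcal L$ of length $J$ with $V_T$ at an independent uniform position $j^*$, and with independent copies of $V_T$ elsewhere.

The list is independent of $j^*$. So for every $S\in\pi$,
$$\Pr(V_S=v\mid\mathcal L)=\frac1J\sum_j\mu_{S|T}(v\mid\mathcal L_j),$$
where $\mu_{S|T}$ is the conditional law of $V_S$ given $V_T$. Evaluate this at $v=V_S$ and condition on $(Y,j^*)$. The term $j=j^*$ is at most one, and every other term has mean $\mu_S(V_S)$. Jensen's inequality gives
$$H(V_S|\mathcal L)\ge-\mathbb E\log\big(1/J+\mu_S(V_S)\big)\ge hg'-o(h).\tag{7}$$
In the last step, $J\mu_S(V_S)\to0$ in probability by the law of large numbers, and the logarithm never exceeds $\log2$.

Call it a collision if, for some $S\in T$, an entry at a position other than $j^*$ has $S$-component $V_S$. This has probability at most $\sum_{S\in T}\mathbb E\min\{1,J\mu_S(V_S)\}$, which tends to zero. Let $F=V_T$ if there is a collision, and let $F$ be a blank symbol otherwise. Then $H(F)=o(h)$.

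Put $U=(\mathcal L,F)$. Every decoder in the merged group recovers $V_T$ from $U$ and its own $V_S$. By (7), all of the entropies $H(V_S|U)$, $S\in\pi$, are at least $hg'-o(h)$, and hence so is $H(V_T|U)$. Also,
$$I(U;Y)\le I(\mathcal L;V_T)+H(F)\le hH(W_T)-hg'+o(h).$$
Apply Lemma 2 to $\pi'$, divide by $h$, and let $h\to\infty$ and $g'\to g$. ∎

## Appendix C: The Lower Bound in Theorem 2

We may assume $d\le\ell$, since neither the class nor $\Phi$ changes beyond $d=\ell$. Consider an $\eta$-accurate scheme of cost $R$. Applying Definition 1 to the functions $1_B-\frac12$ shows that each output is within total variation $3\eta/2\le1/(2N)$ of the target.

Let $A$ be a uniformly random subset of $\mathcal X$ of size $\lceil e^{\ell-d}\rceil$, independent of $Y$. Run the scheme with the uniform distribution $q_A$ on $A$, which belongs to $\mathcal F(\mathcal X,d)$. By maximal coupling, there are events $F_i$ on an extended space with $\Pr(F_i)\ge1-1/(2N)$ and
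$$\Pr(F_i,\ X_i=x\mid A)\le q_A(x)\quad\text{for all }x.$$

Group the decoders according to equality of their outputs. There are at most $N^N$ partitions. Hence, for some $\pi$, the event
$$E=F_1\cap\dots\cap F_N\cap\{\text{the outputs induce }\pi\}$$
has probability at least $e^{-c_0}$, where $c_0=\log(2N^N)$. All information quantities below refer to the law conditioned on $E$. Let $\nu$ be the conditional law of $Y$, and let $X_S$ be the output of group $S$.

First, $\Pr(X_S=x\mid E)\le e^{c_0}\,\mathbb E\,q_A(x)=e^{c_0-\ell}$. Therefore
$$H(X_S|M)\ge\ell-c_0-R .$$

Second, a pair $(m,y)$ determines all outputs. It can occur on $E$ only if these outputs take exactly $|\pi|$ distinct values, all lying in $A$. Any fixed $|\pi|$ points lie in $A$ with probability at most $(|A|/|\mathcal X|)^{|\pi|}\le(2e^{-d})^{|\pi|}$. Since $A$ and $Y$ are independent,
$$\Pr(M=m,Y=y\mid E)\le e^{c_0}p^n(y)(2e^{-d})^{|\pi|}.$$
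The sum $D(\nu\|p^n)+I(M;Y)$ equals $H(M)$ plus the mean of $\log[\Pr(M=m,Y=y\mid E)/p^n(y)]$. Thus
$$D(\nu\|p^n)+I(M;Y)\le R+c_0+N\log2-|\pi|d .$$

Lemma 2 with $U=M$ and $W_S=X_S$ now gives
$$\ell-c_0-R\le s_\pi(\ell-|\pi|d+N\log2).$$
Hence $R\ge\Phi(d,\ell)-c_0-N\log2$. ∎

## Appendix D: The Upper Bound in Theorem 2

We say that decoders $(\phi_i)$ *$\varepsilon$-cover* $q$ if there are weights $\omega(m|y)\ge0$ satisfying
$$\sum_m\omega(m|y)\le1,\qquad \tilde q_i(x):=\mathbb E\sum_m\omega(m|Y)1\{\phi_i(m,Y_i)=x\}\le q(x)\tag{8}$$
for all $y,i,x$, whose mass $\mathbb E\sum_m\omega(m|Y)$ is at least $1-\varepsilon$.

**Lemma 4.** *Let $0<\eta\le1$ and $\varepsilon=\eta^3/10$. If one set of decoders with message set $\mathcal M$ $\varepsilon$-covers every $q\in\mathcal Q$, then $R^\star_\eta(\mathcal Q)\le\log|\mathcal M|+\log\lceil1/\varepsilon\rceil$.*

*Proof.* Use $J=\lceil1/\varepsilon\rceil$ independent copies $Y^{(j)}$ of the observations. The encoder sends $(j,m)$ with probability proportional to $\omega(m|Y^{(j)})$, or an arbitrary message if all weights vanish. Decoder $i$ outputs $\phi_i(m,Y_i^{(j)})$. Put $f_0=f-q(f)$ and
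$$F_j=\sum_m\omega(m|Y^{(j)})f_0\big(\phi_i(m,Y^{(j)}_i)\big),\qquad w_j=\sum_m\omega(m|Y^{(j)}).$$
When $\bar w>0$, the bias is the ratio $\bar F/\bar w$ of the averages over $j$.

The measure $q-\tilde q_i$ lies between $0$ and $q$ and has mass at most $\varepsilon$. So Cauchy–Schwarz gives $|\mathbb EF_j|=|(q-\tilde q_i)(f_0)|\le\sqrt\varepsilon\|f\|_q$. Also $\mathbb EF_j^2\le\tilde q_i(f_0^2)\le\|f\|_q^2$. Hence $\mathbb E\bar F^2\le2\varepsilon\|f\|_q^2$. By Markov's inequality,
$$\Pr(\bar w<\tfrac12)+\Pr\big(|\bar F|>\tfrac\eta2\|f\|_q\big)\le2\varepsilon+8\varepsilon/\eta^2\le\eta .\qquad∎$$

The upper bound in Theorem 2 follows from Lemma 4 and the next lemma.

**Lemma 5.** *For every $\gamma>0$ there is $K=K(p,\gamma)$ with the following property. For all $\mathcal X$, $d\ge0$ and $\varepsilon\in(0,1)$, one set of decoders $\varepsilon$-covers every $q\in\mathcal F(\mathcal X,d)$, and*
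$$\log|\mathcal M|\le\Phi(d,\ell)+\gamma\ell+(N+1)\log(1/\varepsilon)+K .$$

*Proof.* Let $\Gamma=\ell-\Phi(d,\ell)$. If $\Gamma=0$, let the message be the sample itself. Otherwise let $\pi$ attain the maximum in (4), so that $\Gamma/s_\pi=\ell-|\pi|d>0$. Implicit constants below depend only on $p$ and $\gamma$.

*Step 1: parameters.* Choose $n$ and $\nu\ll p^n$, depending only on $(p,\pi,\gamma)$, such that $g=G_\pi(\nu)>0$ and
$$a=D(\nu\|p^n)\le(1/s_\pi-1+\gamma/2)\,g .$$
The common variables $W_S$ depend only on the support of $\nu$, so by continuity we may take $\nu$ rational. Let $h$ be the least multiple of its denominator with $hg\ge\Gamma$. Then $h=O(\ell+1)$ and
$$ha+|\pi|d\le\Phi(d,\ell)+\gamma\ell/2+O(1).\tag{9}$$

Let $T\subseteq\pi$ be nonempty, and let $\pi'$ be the merged partition. The optimality of $\pi$ and Lemma 3 give
$$s_{\pi'}(\ell-|\pi'|d)\le\Gamma\le hg\le s_{\pi'}h\big(a+H(W_T)\big).$$
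Since $s_{\pi'}>0$ and $|\pi'|=|\pi|-|T|+1$, it follows that
$$ha+hH(W_T)+(|\pi|-|T|)d\ge\ell-d .\tag{10}$$

*Step 2: decoders.* Put $\Theta=(h+1)^{|\operatorname{supp}\nu|}$ and $\mathcal M=[L]$, where
$$L=\big\lceil N2^{N+5}\,\Theta\,(\ell+1)\,\varepsilon^{-N-1}e^{ha+|\pi|d}\big\rceil .$$
By (9) and $\log(\Theta(\ell+1))\le\gamma\ell/2+O(1)$, the size of $\mathcal M$ is as claimed.

Use $L$ independent batches, each consisting of $h$ segments of $n$ samples. A batch is *good* if its segments have type $\nu$. This has probability at least $e^{-ha}/\Theta$. In a good batch, every decoder in $S$ can compute the sequence $V_S$ of the values of $W_S$.

Given that a batch is good, permutation symmetry shows that $V_T=(V_S)_{S\in T}$ is uniform on a type class $\mathcal V_T$, with $|\mathcal V_T|\ge e^{hH(W_T)}/\Theta$. It also shows that all fibers of the projection $\mathcal V_\pi\to\mathcal V_T$ have the same size.

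We will fix a table of entries $x(m,S,v)\in\mathcal X$. If batch $m$ is good, decoder $i\in S$ responds to message $m$ with $x(m,S,V_S)$. Its output is arbitrary on observations that cannot come from a good batch.

*Step 3: the table.* Put $b=\lceil\varepsilon e^{\ell-d}\rceil\le2e^{\ell-d}$ and $\xi=be^{-\ell}\ge\varepsilon e^{-d}$. Given sets $B_S\subseteq\mathcal X$ of size $b$, say that batch $m$ *hits* if it is good and $x(m,S,V_S)\in B_S$ for all $S\in\pi$. We claim that some table satisfies
$$\Pr(\text{no batch hits})\le\varepsilon\quad\text{for every choice of }(B_S).\tag{11}$$

As in the usual construction of dispersers [19], draw the entries independently and uniformly. Fix $(B_S)$, and let $Z$ count the pairs $(m,v)\in[L]\times\mathcal V_\pi$ with $x(m,S,v_S)\in B_S$ for all $S$. Its mean is $\mu=L|\mathcal V_\pi|\xi^{|\pi|}$.

We use Janson's inequality [18, Theorem 2.14]. Let $Z=\sum_jI_j$ have mean $\mu$, where each $I_j$ is a product of some variables from a family of independent Bernoulli variables. Then $\Pr(Z\le\mu/2)\le e^{-\mu^2/(8\Delta)}$. Here $\Delta$ is the sum of $\mathbb EI_jI_{j'}$ over ordered pairs that share a variable, including $j=j'$.

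Two of our terms share a variable only if they have the same $m$ and agree in a nonempty set $T$ of components. Therefore
$$\Delta\le\sum_{T\ne\emptyset}L\frac{|\mathcal V_\pi|^2}{|\mathcal V_T|}\xi^{2|\pi|-|T|}=\mu^2\sum_{T\neq\emptyset}\frac1{L|\mathcal V_T|\xi^{|T|}}.$$
By (10),
$$L|\mathcal V_T|\xi^{|T|}\ge N2^{N+5}(\ell+1)e^{\ell-d}\ge N2^{N+4}(\ell+1)b .$$
Thus $\Pr(Z\le\mu/2)\le e^{-2N(\ell+1)b}$. There are at most $e^{N\ell b}$ choices of $(B_S)$, so some table has $Z>\mu/2$ for all of them.

Fix that table. The batches hit independently, and their hitting probabilities sum to
$$\Pr(\text{good})\frac Z{|\mathcal V_\pi|}\ge\frac{e^{-ha}L\xi^{|\pi|}}{2\Theta}\ge\frac1\varepsilon .$$
The probability that no batch hits is thus at most $e^{-1/\varepsilon}\le\varepsilon$. This proves (11).

*Step 4: the weights.* Let $q\in\mathcal F(\mathcal X,d)$. Consider the weights that satisfy (8) and for which $\omega(m|y)=0$ unless batch $m$ is good. They form a nonempty compact set. Choose one of maximal mass, and suppose that this mass is below $1-\varepsilon$.

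All decoders in a group $S$ have the same measure $\tilde q_i$, which we call $\tilde q_S$. The set $\{x:\tilde q_S(x)<q(x)\}$ has $q$-mass above $\varepsilon$. Since $q\le e^{d-\ell}$, it contains a set $B_S$ of size $b$. Likewise, the set of $y$ with $\sum_m\omega(m|y)<1$ has probability above $\varepsilon$.

By (11), some such $y$ of positive probability has a batch $m$ that hits $(B_S)$. A small increase of $\omega(m|y)$ preserves (8) and increases the mass. This contradicts maximality, so the decoders $\varepsilon$-cover $q$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* Let $\mathcal T_\tau\subseteq\mathcal A^k$ be the class of type $\tau$. On $\mathcal T_\tau$, the constraints defining $\mathcal Q_k$ say exactly that
$$q(x)\le e^{kr(\tau)-kH(\tau)}.\tag{12}$$
The function $\Phi$ is continuous and positively homogeneous. The function $r$ is continuous and concave on the compact set of distributions supported in $\bigcap_i\operatorname{supp}p_i$, and equals $-\infty$ elsewhere.

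For the lower bound, fix $\tau$ with $r(\tau)>0$, and take types $\tau_k\to\tau$ supported in $\operatorname{supp}\tau$. By (12), for large $k$,
$$\mathcal F\big(\mathcal T_{\tau_k},\ kr(\tau_k)-|\mathcal A|\log(k+1)\big)\subseteq\mathcal Q_k .$$
Appendix C applies to this subclass even if the decoders can produce outputs outside $\mathcal T_{\tau_k}$, because such outputs do not occur on the event $E$. So the lower limit is at least $\Phi(r(\tau),H(\tau))$. Since $r$ is concave and positive somewhere, these $\tau$ are dense in $\{r\ge0\}$.

For the upper bound, put $\varepsilon=\eta^3/20$ and $\zeta=\log((k+1)^{|\mathcal A|}/\varepsilon)$. For each type with $kr(\tau)+\zeta\ge0$, Lemma 5 gives decoders that $\varepsilon$-cover $\mathcal F(\mathcal T_\tau,kr(\tau)+\zeta)$. Combine them by including $\tau$ in the message, at an additional cost of $O(\log k)$.

Let $q\in\mathcal Q_k$. The types with $q(\mathcal T_\tau)<e^{-\zeta}$ have total mass at most $\varepsilon$. For every other type, (12) gives
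$$q(x\mid\mathcal T_\tau)\le e^{kr(\tau)+\zeta}/|\mathcal T_\tau| .$$
This forces $kr(\tau)+\zeta\ge0$, so the conditional law has covering weights $\omega_\tau$. The weights $q(\mathcal T_\tau)\,\omega_\tau$ show that the combined decoders $2\varepsilon$-cover $q$. By Lemma 4,
$$\frac1kR^\star_\eta(\mathcal Q_k)\le\max_{\tau:\ r(\tau)\ge-\zeta/k}\Phi\big(r(\tau)+\zeta/k,\ H(\tau)\big)+\gamma\log|\mathcal A|+o(1).$$
Let $k\to\infty$, using compactness, and then let $\gamma\to0$. ∎

*Proof of Corollary 2.* Parts 1 and 2 follow by inserting Proposition 2 into (4). The same proposition shows that $s_\pi=1$ exactly when every group has positive common information. For $d\le\ell/N$, such a partition gives $\ell-s_\pi(\ell-|\pi|d)^+=|\pi|d$. Any other partition gives at least $(1-s_\pi)\ell$, which is at least $Nd$ once $d/\ell$ is small enough. This proves part 3. ∎
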